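# Networks of HIGS-based integral resonant controllers approach the best nonlinear induced-norm performance on single-sensor linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much performance can be gained by building controllers from hybrid integrator-gain systems (HIGS). Consider a linear plant with one sensor and finitely many induced-norm specifications, such as $H_\infty$, peak-to-peak and energy-to-peak bounds, with no feedthrough from disturbances to regulated outputs. Suppose they are met by a causal controller that has finite gain in Youla form and tolerates small measurement perturbations. This controller may be nonlinear, discontinuous and time-varying. We show that a finite network of linear filters and HIGS-based integral resonant controllers (IRCs) meets the same specifications to within any $\varepsilon>0$. For a negative imaginary (NI) plant with the Youla form centred at an IRC, an NI dissipation inequality satisfied by the controller can also be preserved exactly. In an example, the resulting NI controllers improve on every linear time-invariant controller by a factor of about 1.4. The performance theorem fails for two sensors, because HIGS networks act linearly on real exponentials.

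**Keywords:** hybrid integrator-gain system, integral resonant control, negative imaginary system, limits of performance, multi-objective control.

## I. INTRODUCTION

Flexible structures with colocated force actuators and position sensors have the negative imaginary (NI) property [2], [3]. A standard controller for them is the integral resonant controller (IRC), which consists of an integrator and a feedthrough term [4]. The hybrid integrator-gain system (HIGS) is an integrator whose output is confined to a sector [5]. It can remove overshoot that no linear controller avoids [6], and it has been used to damp NI devices in experiments [7], [8].

Shi and Petersen [1] combined these elements into the HIGS-based IRC. They asked whether placing HIGS inside more intricate controllers can enhance performance. Their results concern the NI property and stability, and leave open how far the enhancement can go.

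The natural benchmark is the performance of an arbitrary causal controller. For a single $H_\infty$ specification, linear time-invariant (LTI) control already attains it [9]. For the peak-to-peak gain, neither linear time variation [10] nor a smooth nonlinearity [11] helps, but nonsmooth controllers can be strictly better [12]. The known near-optimal designs use invariant polyhedra [13] or set-valued observers [14], which bear little resemblance to a HIGS. The approximation theorem of Boyd and Chua [15] does not connect the two. It uses polynomial nonlinearities and bounds the error on bounded, slew-limited inputs, whereas an induced norm involves all inputs.

In this paper, we compare this benchmark with series-parallel networks of linear filters and HIGS-based IRCs. There are four results.

1. Among continuous, odd, homogeneous functionals with fading memory, the networks approximate exactly those that are linear on real exponentials. For scalar inputs this condition is automatic (Theorem 1).
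2. With one sensor, the networks approach the performance of every causal controller on any finite list of $L_p\to L_r$ specifications with $p\le r$ and $(p,r)\ne(1,\infty)$. We assume no disturbance feedthrough, and that the competing controller has a finite-gain Youla parameter and tolerates small measurement perturbations (Theorem 2).
3. For an NI plant, with the Youla form centred at an IRC and a parameter of finite $L_2$ gain, the NI dissipation inequality can be kept as an exact constraint (Theorem 3).
4. With two sensors, there is a plant on which the networks do no better than a linear gain, although a static nonlinear controller does (Theorem 4).

Thus, under the assumptions of Theorem 2, HIGS improve on linear control whenever any controller does, and by the same amount. These are existence results, with no bound on the number of elements or their integrator frequencies.

The proofs adapt Ransford's argument for the Bishop–Stone–Weierstrass theorem [16] and the idea of averaging a controller over time shifts [10]. The main new ingredients are a gate built from HIGS-based IRCs and a causal average over amplitudes.

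Section II sets up the problem. Sections III–VI prove the four results in turn. Section VII contains an example, and Section VIII concludes.

*Notation:* A transfer function is *stable* if it is real-rational and proper with poles in $\operatorname{Re}s<0$. Signals on $[0,\infty)$ are extended by zero, and systems start from rest unless stated otherwise. We write $|\cdot|$ for a fixed vector norm, $\|\cdot\|_p$ for the $L_p$ norm, and $\|\cdot\|_{p,I}$ for its restriction to an interval $I$. Also, $y_\pm=\max(\pm y,0)$. A map $F$ is *scale invariant* if $F(cy)=cF(y)$ for all real $c$, whenever both sides are defined.

## II. PRELIMINARIES

### A. NI systems and integral resonant control

**Lemma 1** (NI lemma [3]). A minimal system $\dot x=Ax+Bu$, $y=Cx$ is NI if and only if $\det A\neq0$ and there is $Y=Y^T>0$ with $AY+YA^T\le0$ and $B=-AYC^T$.

Let $G(s)$ be such a system with scalar input and output, and let $D<-G(0)$. As in [1], the function
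$$W(x,u)=\tfrac12x^TY^{-1}x-uCx-\tfrac12Du^2$$
is positive definite, since $G(0)=CYC^T$. The identity $Y^{-1}x-C^Tu=Y^{-1}A^{-1}\dot x$ gives
$$\dot W=-\dot x^TM\dot x-(y+Du)\dot u,\qquad M=-\tfrac12(Y^{-1}A^{-1}+A^{-T}Y^{-1})\ge0. \tag{1}$$

We use the following input-output form of the NI property for a controller $y\mapsto u$ with $u(0)=0$:
$$\int_0^Ty\,\dot u\,dt\ \ge\ -\tfrac12D\,u(T)^2\qquad\text{for all }T\ge0. \tag{2}$$
By (1), such a controller keeps $W$ at or below its initial value for every plant in Lemma 1 with $G(0)<-D$. The IRC $\dot u=\Gamma(y+Du)$, $\Gamma>0$, satisfies (2), and its closed loop with $G$ is asymptotically stable [2], [3].

### B. HIGS-based IRCs and their networks

Fix $k_h>0$ and $D_h<0$ throughout. For an integrator frequency $\omega>0$, put
$$\kappa=\frac{k_h}{1-k_hD_h},\qquad \alpha=\omega|D_h|,\qquad\beta=\frac{\omega}{k_h},$$
so that $\omega=\kappa(\alpha+\beta)$. The HIGS-based IRC $\mathcal H_\omega$ of [1] is a HIGS with static feedback $D_h$. Its input $y$ and output $x$ satisfy $xy\ge x^2/\kappa$ and, almost everywhere,
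$$\dot x=\begin{cases}\kappa\dot y,&\text{if }x=\kappa y\text{ and }\beta y^2>y\dot y,\\ -\alpha x+\omega y,&\text{otherwise.}\end{cases} \tag{3}$$

**Definition 1.** A *HIGS network* is an operator obtained from the components of its input by finitely many of the following operations:

- taking linear combinations;
- applying a stable filter with poles in $\operatorname{Re}s<-1$;
- applying $\mathcal H_\omega$ with $\alpha>1$.

Vector outputs are formed by stacking.

### C. Induced-norm specifications

We use the Youla form [17]. A fixed stabilizing LTI controller is given an auxiliary input $q$ and an auxiliary output $v$ that is unaffected by $q$. The signal $v$ has one component per sensor. For example, $v$ may be the innovation of an observer, with $q$ added to the control. For a stable plant $G$ one can take $v=y-Gu$ and $q=u$.

A causal controller with a well-posed loop corresponds to a causal map $q=Q(v)$, and we identify the two. For each index $i$ in a finite set, there is a performance channel
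$$z_i=T_{1i}w+T_{2i}q,\qquad v=T_{3i}w+n, \tag{4}$$
where $w$ is a disturbance and $n$ perturbs the measurement.

**Assumption 1.** The $T_{1i},T_{2i},T_{3i}$ are stable and $T_{1i}$ is strictly proper. Channel $i$ has exponents $1\le p_i\le r_i\le\infty$ with $(p_i,r_i)\neq(1,\infty)$.

**Definition 2.** A causal map $Q$ *achieves the levels* $(\gamma_i)$ if there is $c_Q<\infty$ such that, for each $i$ and all $v,w,n\in L_{p_i}$,
$$\|Q(v)\|_{p_i}\le c_Q\|v\|_{p_i}, \tag{5}$$
$$\|T_{1i}w+T_{2i}Q(T_{3i}w+n)\|_{r_i}\le\gamma_i\|w\|_{p_i}+c_Q\|n\|_{p_i}. \tag{6}$$

No continuity, time invariance or finite memory is required. Condition (5) expresses internal stability. The term in $n$ excludes controllers whose performance is destroyed by arbitrarily small measurement errors. Condition (6) follows from its case $n=0$ if $T_{3i}$ has a stable right inverse, or if $T_{2i}Q$ is Lipschitz from $L_{p_i}$ to $L_{r_i}$.

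## III. OPERATORS REALIZED BY HIGS NETWORKS

In this section, we establish some properties of a single element, use them to build a gate, and then determine the closure of the networks.

### A. Properties of a HIGS-based IRC

Let $\alpha>1$, and let $y$ be locally Lipschitz with $y(t)=O(e^{|t|})$ as $t\to-\infty$. For $s\le t$ define
$$\mu_{s,t}(y)=\kappa e^{-\alpha(t-s)}y(s)+\omega\int_s^te^{-\alpha(t-\tau)}y(\tau)\,d\tau .$$
This is a positive measure of mass at most $\omega/\alpha=1/|D_h|$. We represent $\mathcal H_\omega$ by a version of Skorokhod's reflection formula [18]:
$$(\mathcal H_\omega y)(t)=\inf_{s\le t}\mu_{s,t}(y_+)-\inf_{s\le t}\mu_{s,t}(y_-). \tag{7}$$
This operator is causal, time invariant and scale invariant.

**Lemma 2.** The signal $x=\mathcal H_\omega y$ solves (3). It is the only solution if $y$ vanishes for $t\le0$. Moreover:

(a) $|x|\le\kappa|y|$ and $|\dot x|\le\kappa|\dot y|+\omega|y|$. If $y(t_0)=0$, then $|x(t)|\le\omega\int_{t_0}^t|y|$ for $t\geq t_0$.

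(b) If $y'-y\le b$ for a function $b\ge0$, then $(\mathcal H_\omega y'-\mathcal H_\omega y)(t)\le\sup_{s\le t}\mu_{s,t}(b)$.

(c) Suppose $|\dot y|\le b_1$ on $[t-3/\beta,t]$. Then $|\kappa y(t)-x(t)|\le12\kappa b_1/\beta$. If also $|y(t)|\ge12b_1/\beta$, then $x(t)=\kappa y(t)$.

(d) If $y=ce^{\lambda t}$ with $\lambda\ge-1$, then $x=\min\{\kappa,\omega/(\lambda+\alpha)\}\,y$.

*Proof.* Taking $s=t$ in (7) gives the sector condition. Consider a maximal interval on which $y>0$, with left end $t_0\ge-\infty$. Values $s<t_0$ do not lower the first infimum, so
$$e^{\alpha t}x(t)=\omega\int_{t_0}^te^{\alpha\tau}y\,d\tau+\inf_{t_0<s\le t}g(s),\qquad g(s)=\kappa e^{\alpha s}y(s)-\omega\int_{t_0}^se^{\alpha\tau}y\,d\tau .$$
Here $\dot g=\kappa e^{\alpha s}(\dot y-\beta y)$. Almost everywhere, the running infimum has derivative $\dot g$ where it equals $g$ and $\dot g<0$, and derivative zero elsewhere. This is (3). The case $y<0$ is symmetric.

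If two solutions satisfy $x>x'$ while $y>0$, then $\dot x\le-\alpha x+\omega y$ and $\dot x'=-\alpha x'+\omega y$. Their distance therefore cannot grow. Both vanish where $y$ does, which proves uniqueness.

Parts (a) and (d) follow from (3) and (7).

For (b), if $y(t),y'(t)\ge0$, use $y'_+\le y_++b$ in (7). If both are nonpositive, use $y_-\le y'_-+b$. If their signs differ, the difference is at most $\kappa b(t)=\mu_{t,t}(b)$.

For (c), suppose $y(t)\ge12b_1/\beta$ and $y(t)>0$. Then $\frac34y(t)\le y\le\frac54y(t)$ on the interval. Wherever $\pi=\kappa y-x$ is positive,
$$\dot\pi\le\kappa(b_1-\beta y)\le-\tfrac23\kappa\beta y(t).$$
Initially $\pi\le\frac54\kappa y(t)$, and the interval has length $3/\beta$, so $\pi(t)=0$. Negative $y(t)$ is symmetric. The remaining bound follows from $|\pi|\le\kappa|y|$. ∎

Let $\mathcal K$ be the set of $C^1$ functions $y:(-\infty,0]\to\mathbb R^d$ with locally Lipschitz derivative such that
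$$|y(t)|,\ |\dot y(t)|,\ |\ddot y(t)|\le e^{|t|}\quad\text{a.e.}$$
It is compact for locally uniform convergence, which on $\mathcal K$ also implies locally uniform convergence of $\dot y$.

By Lemma 2(a),(b) and induction, every network $g$ is continuous on $\mathcal K$ in this topology. Its output and the derivative of its output are bounded by $c_ge^{|t|}$ for some constant $c_g$. We write $g[y]$ for the output at time $0$. A *real exponential* is a signal $ce^{\lambda t}$ with $c\in\mathbb R^d$ and $\lambda\in\mathbb R$.

### B. A gate

**Lemma 3.** Let $y_0,y_1\in\mathcal K$. Suppose $y_1$ is not a real exponential and $y_0$ is not a multiple of $y_1$. Then there are disjoint relatively open sets $U_0\ni y_0$ and $U_1\ni y_1$ with the following property. For every scalar-output network $a$ and every $\varepsilon>0$, there is a network $a'$ such that
$$|a'[y]-m(y)\,a[y]|\le\varepsilon\quad\text{on }\mathcal K,$$
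for some function $m:\mathcal K\to[0,1]$ equal to $1$ on $U_0$ and to $0$ on $U_1$.

*Proof.* The idea is to generate a train of alternating pulses on $U_1$ and no pulses on $U_0$. The pulses repeatedly force the state of a further element to zero.

***Step 1: two linear signals.*** The functionals $y\mapsto\int_{-\infty}^0e^{kt}y_j(t)\,dt$, $k=2,3,\dots$, are realized by the filters $1/(s+k)$. By the Weierstrass theorem in the variable $e^t$, they separate continuous functions of growth $O(e^{|t|})$.

Neither $\dot y_1$ nor $y_0$ is a multiple of $y_1$. Hence there are linear networks with outputs $\varphi,\psi$ such that $\varphi(0)=0$, $\dot\varphi(0)>0$ and $\psi(0)=1$ for the input $y_1$, while $\varphi(0)\ne0$ for the input $y_0$.

By continuity, there are $\theta_0,b_0,\tau_0>0$ and open neighbourhoods $U_0,U_1$ such that, for $|\theta|\le\theta_0$ and $t\in[-\tau_0,0]$,
$$|\varphi-\theta\psi|\ge b_0\quad\text{on }U_0,$$
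$$\dot\varphi-\theta\dot\psi\ge b_0,\qquad\tfrac12\le\psi\le2,\qquad|\varphi/\psi|\le\theta_0\quad\text{on }U_1.$$
These conditions make $U_0$ and $U_1$ disjoint. Let $b_1$ bound $|\dot\varphi-\theta\dot\psi|$ on $[-\tau_0-1,0]$ for all inputs in $\mathcal K$ and all $|\theta|\le\theta_0$.

***Step 2: the pulses.*** We also write $a$ for the output of the network $a$. Let $a_*$ bound it on $[-\tau_0,0]$ for all inputs in $\mathcal K$. Given $0<\delta\le b_0\tau_0/8$ and a large $\nu$, define, for integers $j$ with $|j\delta|\le\theta_0$,
$$\varphi_j=\varphi-j\delta\psi,\qquad\pi_j=\kappa\varphi_j-\mathcal H_\nu\varphi_j,\qquad f=\frac{4(a_*+1)\nu}{\kappa^2b_0}\sum_j(-1)^j\pi_j .$$
Take $\nu$ so large that
$$3k_h/\nu\le1,\qquad 12b_1k_h/\nu<\min(b_0,\delta/4),\qquad \kappa/(2\nu)\le2\delta/b_0 .$$
For inputs in $U_0$, Lemma 2(c) gives $f=0$ on $[-\tau_0,0]$.

Now consider an input in $U_1$ and $t\in[-\tau_0,0]$. By Lemma 2(c), $\pi_j(t)\ne0$ implies $|\varphi/\psi-j\delta|<\delta/2$. Thus at most one pulse is active at any time, and
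$$|f|\le f_*:=48(a_*+1)b_1k_h/(\kappa b_0).$$
This bound is independent of $\delta$ and $\nu$.

The ratio $\varphi/\psi$ has derivative at least $b_0/2$. It therefore passes through two consecutive levels $j\delta$ during $[-8\delta/b_0,-2\delta/b_0]$. If $\varphi_j(t_j)=0$ at such a time, put $t_j'=t_j+\kappa/(2\nu)$. Since $\varphi_j$ is increasing, Lemma 2(a) gives
$$\pi_j(t_j')\ge\tfrac12\kappa\varphi_j(t_j')\ge\kappa^2b_0/(4\nu).$$
Hence $(-1)^jf(t_j')\ge a_*+1$. Both $f$ and $f+a$ thus change sign in $[-8\delta/b_0,0]$.

***Step 3: a partial gate.*** Define the network
$$S(a)=|D_h|\,\big(\mathcal H_\omega(f+a)-\mathcal H_\omega f\big).$$
Apply Lemma 2(b) in both directions, with $b(t)=a(0)_\pm+|a(t)-a(0)|$. Since $|a(t)-a(0)|\le c_a|t|e^{|t|}$, we obtain, as $\omega\to\infty$,
$$-a(0)_--O(1/\omega)\le S(a)(0)\le a(0)_++O(1/\omega).$$
This holds uniformly on $\mathcal K$ and independently of $f$.

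On $U_0$, Lemma 2(c) gives $S(a)(0)=c_0a(0)+O(1/\omega)$, where $c_0=\kappa|D_h|\in(0,1)$. On $U_1$, Lemma 2(a) and Step 2 give
$$|S(a)(0)|\le16|D_h|\,\omega\,(a_*+f_*)\,\delta/b_0 .$$
Choose first $\omega$, then $\delta$, then $\nu$. Up to an arbitrarily small uniform error, $S$ multiplies $a[y]$ by a number in $[0,1]$ that equals $c_0$ on $U_0$ and $0$ on $U_1$.

***Step 4: iteration.*** The sets $U_0,U_1$ do not depend on $a$. Put $a_0=a$ and $a_{k+1}=a_k-S(a_k)$, choosing the parameters of $S$ afresh each time. Up to the sum of the errors, $a-a_k$ multiplies $a[y]$ by a number in $[0,1]$ that equals $1-(1-c_0)^k$ on $U_0$ and $0$ on $U_1$. Choose $k$ with $(1-c_0)^ka_*\le\varepsilon/2$, make each error at most $\varepsilon/(2k)$, and set $a'=a-a_k$. ∎

### C. The closure of the networks

**Theorem 1.** Let $F:\mathcal K\to\mathbb R$ be continuous and scale invariant. Then $F$ is a uniform limit of functionals $y\mapsto g[y]$, with $g$ a HIGS network, if and only if $F(ce^{\lambda t})$ is linear in $c$ for every $\lambda\ge-1$. For $d=1$ this condition always holds.

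*Proof.* By Lemma 2(d) and induction, each network maps $ce^{\lambda t}$ to $K_g(\lambda)c\,e^{\lambda t}$ for some row vector $K_g(\lambda)$. This proves necessity.

For sufficiency we follow the minimal-set argument of [16]. For nonempty closed $Z\subset\mathcal K$, put
$$\Delta(Z)=\inf_g\max_{y\in Z}|F(y)-g[y]|.$$
Suppose $\Delta_*=\Delta(\mathcal K)>0$. Along a chain of sets with $\Delta(Z)=\Delta_*$, and for fixed $g$, the sets $\{y\in Z:|F(y)-g[y]|\ge\Delta_*\}$ are nonempty, compact and nested. Thus the intersection of the chain also has value $\Delta_*$. Zorn's lemma gives a minimal set $Z$ with this value.

***Case 1.*** *$Z$ contains points $y_0,y_1$ as in Lemma 3.* By minimality, there are networks $g_0$ and $g_1$ whose maximal errors on $Z\setminus U_1$ and $Z\setminus U_0$, respectively, are below $\Delta_*$. Apply Lemma 3 to $a=g_0-g_1$. Up to $\varepsilon$, the network $g_1+a'$ equals $g_0$ on $U_0$, equals $g_1$ on $U_1$, and is a pointwise convex combination of the two elsewhere. For small $\varepsilon$ its maximal error on $Z$ is below $\Delta_*$, a contradiction.

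***Case 2.*** *$Z$ consists of multiples of one signal.* By scale invariance, $F$ agrees on $Z$ with a linear network. Hence $\Delta(Z)=0$, a contradiction.

***Case 3.*** *$Z$ consists of real exponentials.* The real exponentials in $\mathcal K$ are $ce^{\lambda t}$ with $\lambda\ge-1$ and $|c|\max(1,\lambda^2)\le1$. Write $F(ce^{\lambda t})=K(\lambda)c$. Continuity of $F$ shows that $K$ is continuous and that $K(\lambda)=o(\lambda^2)$ as $\lambda\to\infty$.

Replacing $K(\lambda)$ by $K(\min(\lambda,\lambda_0))$, with $\lambda_0$ large, therefore causes a uniformly small error on $Z$. The new function is a uniform limit of polynomials in $1/(\lambda+2)$. The same polynomials in $1/(s+2)$ are networks, so again $\Delta(Z)=0$.

One of these cases must occur, so $\Delta_*=0$. ∎

Scale invariance turns this statement into an estimate for all inputs.

**Corollary 1.** Let $F$ be a continuous scale-invariant map from $C([-\Theta,0],\mathbb R)$ to a finite-dimensional space. Let $L$ be a scalar filter of relative degree at least three with poles in $\operatorname{Re}s<-1$. For every $\varepsilon>0$ there is a network $g$ such that, for all locally integrable $v$ and all $t\geq0$,
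$$\big|F\big((Lv)(t+\cdot)\big)-g(Lv)(t)\big|\le\varepsilon\int_0^te^{-(t-\tau)}|v(\tau)|\,d\tau . \tag{8}$$
Moreover, for some constant $c$,
$$|g(Lv)(t)-g(Lv')(t)|\le c\int_0^te^{-(t-\tau)}|v-v'|\,d\tau . \tag{9}$$

*Proof.* Denote the integral in (8) by $V(t)$. Then $V(s)\le e^{t-s}V(t)$ for $s\le t$. The signal $Lv$ and its first two derivatives are bounded by $c_LV$ for some constant $c_L$. Hence the past of $Lv$ at time $t$ belongs to $c_LV(t)\mathcal K$. Theorem 1, applied to each component of $F$, gives (8).

Estimate (9) follows by induction over the network, using Lemma 2(b) and the same growth bound for the integral of $|v-v'|$. ∎

By Young's inequality, the error in (8) has gain at most $\varepsilon$ from $L_p$ to $L_r$, for all $p\le r$ at once.

## IV. OPTIMAL PERFORMANCE WITH ONE SENSOR

**Theorem 2.** Let Assumption 1 hold and let $v$ be scalar. If a causal map $Q$ achieves the levels $(\gamma_i)$ in the sense of Definition 2, then for every $\varepsilon>0$ some HIGS network $\mathcal N$ achieves the levels $(\gamma_i+\varepsilon)$.

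The resulting closed loop is finite-dimensional and globally exponentially stable. Indeed, without disturbances $v$ decays exponentially whatever $q$ is, and $\mathcal N$ is a loop-free interconnection of stable filters and sector-bounded elements.

To apply Corollary 1, we must make $Q$ continuous, scale invariant and time invariant, with finite memory. We obtain the first two properties on a finite horizon, and the other two by sliding that horizon.

### A. Averaging over amplitudes

Fix an integer $\ell\ge2$ and put $\Theta=\ell^2$. Let $\mathcal S$ be the finite-dimensional space of signals that vanish outside $[0,\Theta)$ and are constant on each interval $J_k=[k/\ell,(k+1)/\ell)$. For signals on $[0,\Theta]$ put
$$\|q\|_*=\max_i\big(\|q\|_{p_i}+\|T_{2i}(\infty)q\|_{r_i}\big).$$
This norm dominates each $\|T_{2i}q\|_{r_i}$ up to a constant.

**Lemma 4.** Let $Q$ be as in Theorem 2. For every $\delta>0$ there is a map $\widetilde Q:\mathcal S\to L_1[0,\Theta]$ with the following properties.

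(a) On each $J_k$, $\widetilde Q(x)$ is a finite linear combination of fixed integrable functions. The coefficients are continuous scale-invariant functions of the values of $x$ on $J_0,\dots,J_k$.

(b) $\|\widetilde Q(x)-\overline Q(x)\|_*\le\delta\|x\|_\infty$, where $\overline Q(x)$ is an average, with respect to a probability measure, of signals $\theta Q(x'/\theta)$ restricted to $[0,\Theta]$. Here $\theta\ne0$, $x'\in\mathcal S$ and $\|x'-x\|_\infty\le\delta\|x\|_\infty$.

*Proof.* Round each value of $x$ independently to one of its neighbouring integers, with probabilities that preserve the mean. Call the random result $\xi\in\mathcal S$, and define
$$Q_1(x)=\tfrac12\,\mathbb E\,[Q(\xi)-Q(-\xi)].$$
This map is causal and odd, and the rounding probabilities are continuous in $x$.

Let $m_k$ be the maximum of $|x|$ on $J_0\cup\dots\cup J_k$, and let $m=\|x\|_\infty$. For a large $N$ define, on $J_k$,
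$$\widetilde Q(x)=\frac1N\int_{m_ke^{-2N}}^{m_ke^{-N}}\theta\,Q_1(x/\theta)\,\frac{d\theta}{\theta},$$
with the value zero if $m_k=0$. By causality, only finitely many integer signals are involved, namely those on $J_0\cup\dots\cup J_k$ bounded by $e^{2N}+1$. The substitution $\theta=m_k\vartheta$ shows that their coefficients are scale invariant, bounded by $m_k$, and continuous. This proves (a).

Define $\overline Q(x)$ by the same formula with $m$ in place of every $m_k$. It has the form required in (b), with $\|x'-x\|_\infty\le e^{-N}m$.

By (5), and (6) with $w=0$, the map $T_{2i}(\infty)Q$ has finite gain from $L_{p_i}$ to $L_{r_i}$. Also, rounding preserves the expected absolute value of each entry. Causality therefore gives a constant $c_\ell$ such that
$$\|1_{J_k}\,\theta Q_1(x/\theta)\|_*\le c_\ell m_k\qquad\text{for all }\theta>0 .$$
If $m_k=0$, both averages vanish on $J_k$. Otherwise, their densities differ in $L_1$ by at most $2\ln(m/m_k)/N$. Hence
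$$\|1_{J_k}(\widetilde Q(x)-\overline Q(x))\|_*\le\frac{2c_\ell}{N}\,m_k\ln\frac m{m_k}\le\frac{2c_\ell m}N .$$
Summing over $k$ and taking $N$ large proves (b). ∎

We now drop the channel index. Inequalities (5) and (6) remain true when $Q$ is replaced by $\theta Q(\cdot/\theta)$, and they are convex in $q$. By causality they can be restricted to $[0,\Theta]$. Since all norms on $\mathcal S$ are equivalent, we can choose $\delta$, depending on $\ell$, so that in every channel
$$\|\widetilde Q(x)\|_p\le(c_Q+1)\|x\|_p, \tag{10}$$
$$\|T_1w+T_2\widetilde Q(x)\|_{r,[0,\Theta]}\le\gamma\|w\|_p+c_Q\|x-T_3w\|_{p,[0,\Theta]}+\ell^{-1}\|x\|_p \tag{11}$$
for all $x\in\mathcal S$ and $w\in L_p$.

### B. Proof of Theorem 2

***Step 1: a filter.*** For a large integer $J$ let
$$L=L_0^3,\qquad L_0(s)=\frac1J\sum_{k=1}^J\frac{2^{J+k}}{s+2^{J+k}} .$$
The impulse response of $L$ is a probability density that concentrates at zero as $J\to\infty$. So $L$ has gain at most one on every $L_p$.

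Since $T_1$ is strictly proper, the impulse response of $T_1(1-L^2)$ tends to zero in $L_{p_*}$, where $1/p_*=1-1/p+1/r>0$. By Young's inequality,
$$\|T_1(1-L^2)\|_{L_p\to L_r}\to0\qquad(J\to\infty). \tag{12}$$
Below, constants in $O(1/\ell)$ may depend on $J$, the plant and $c_Q$. They do not depend on $\ell$ or on the signals.

***Step 2: sliding windows.*** For $s\in\mathbb R$ put
$$\chi(t)=\min\{1,\,t/\ell,\,(\Theta-t)/\ell\}_+,\qquad\chi_s=\chi(\cdot-s),\qquad I_s=[s,s+\Theta].$$
For a family of signals $y^s$ define
$$\operatorname{Av}(y^s)=\frac1\Theta\int\chi_s\,y^s\,ds .$$

We need two estimates. First, for $p\le r$ and finitely many functions $g_j$,
$$\|y^s\|_{r,I_s}\le\sum_j\|g_j\|_{p,I_s}\ \text{ for all }s\quad\Longrightarrow\quad\Big\|\frac1\Theta\int1_{I_s}|y^s|\,ds\Big\|_r\le\sum_j\|g_j\|_p . \tag{13}$$
This is immediate for $r=\infty$. For finite $r$ it follows from the inequalities of Jensen and Minkowski, together with
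$$\frac1\Theta\int\|g\|_{p,I_s}^r\,ds\le\|g\|_p^{r-p}\,\frac1\Theta\int\|g\|_{p,I_s}^p\,ds=\|g\|_p^r .$$

Second, let $P$ be stable. Let $k_P(t)$ be $t$ times the norm of the impulse response of $P-P(\infty)$, so that $k_P\in L_1\cap L_\infty$. Since $\chi$ has Lipschitz constant $1/\ell$,
$$|P(\chi_sy)-\chi_sPy|\le\ell^{-1}\,k_P*|y| . \tag{14}$$
Suppose each $y^s$ is supported in $I_s$ and $\|y^s\|_p\le\|g\|_{p,I_s}$. Then (13), (14) and Young's inequality give
$$\|P\operatorname{Av}(y^s)-\operatorname{Av}(Py^s)\|_r\le O(1/\ell)\|g\|_p\qquad(r\ge p). \tag{15}$$
For $r=\infty$ this bound holds at every time.

***Step 3: a time-invariant controller.*** Let $\tilde v=Lv$. Let $v^s$ be obtained by sampling $\chi_s\tilde v$ at the times $s+k/\ell$ and holding each sample until the next. Define
$$q^s(t)=\widetilde Q\big(v^s(s+\cdot)\big)(t-s)\quad(t\in I_s),\qquad\hat q=\operatorname{Av}(q^s),$$
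with $q^s=0$ outside $I_s$. Substituting $s=t-\tau$ and using Lemma 4(a), we see that
$$\hat q(t)=F(\tilde v(t+\cdot))$$
for a scale-invariant map $F$ on $C([-\Theta,0],\mathbb R)$ that does not depend on $t$. It is continuous by dominated convergence.

The sampling error satisfies
$$|v^s-\chi_s\tilde v|\le\rho,\qquad\rho(t)=\int_{t-1/\ell}^t\big(|\tilde v|+|\dot{\tilde v}|\big)\,d\tau,\qquad\|\rho\|_p\le O(1/\ell)\|v\|_p . \tag{16}$$
Hence, by (10) and (13),
$$\|q^s\|_p\le(c_Q+1)\big\||\tilde v|+\rho\big\|_{p,I_s},\qquad\|\hat q\|_p\le\big(c_Q+1+O(1/\ell)\big)\|v\|_p . \tag{17}$$

***Step 4: its performance.*** Let $v=T_3w$. Put $\tilde w=Lw$ and $w^s=\chi_s\tilde w$. By (14) and (16),
$$|v^s-T_3w^s|\le\rho+\ell^{-1}k_{T_3}*|\tilde w| .$$
Apply (11), shifted by $s$, to $w^s$ and $v^s$. Then (13) gives
$$\|\operatorname{Av}(T_1w^s+T_2q^s)\|_r\le(\gamma+O(1/\ell))\|w\|_p .$$
We have $\operatorname{Av}(w^s)=(1-\frac4{3\ell})\tilde w$. Thus (15) and (17) yield
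$$\|T_1\tilde w+T_2\hat q\|_r\le(\gamma+O(1/\ell))\|w\|_p .$$
Finally,
$$T_1w+T_2L\hat q=T_1(1-L^2)w+L(T_1\tilde w+T_2\hat q).$$
Choose $J$ large, using (12), and then $\ell$ large. The control $q=L\hat q$ then gives gain at most $\gamma_i+\varepsilon/2$ in every channel when $n=0$.

***Step 5: the network.*** Apply Corollary 1 to $F$ and $L$, and set $\mathcal N(v)=Lg(Lv)$. By (8), the gain of $v\mapsto\mathcal N(v)-L\hat q$ from $L_p$ to $L_r$ can be made arbitrarily small. So $\mathcal N$ gives gain at most $\gamma_i+\varepsilon$ when $n=0$.

By (9), $\mathcal N$ is Lipschitz from $L_p$ to $L_r$ for all $p\le r$. This gives (5), and (6) for general $n$. ∎

## V. PRESERVING THE NI PROPERTY

One reason for using an IRC is that inequality (2) protects against every NI plant with $G(0)<-D$. In this section, we show that Theorem 2 is compatible with this constraint.

Let $G$, $D$ and $\Gamma$ be as in Section II-A. We centre the Youla form at the IRC:
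$$\dot u=\Gamma e+q,\qquad e=y+Du,\qquad v=e-T_4q . \tag{18}$$
Here $T_4$ is the stable, strictly proper closed-loop transfer function from $q$ to $e$. Inequality (2) becomes $\sigma_T(v,q)\ge0$, where
$$\sigma_T(v,q)=\int_0^Te\,(\Gamma e+q)\,dt,\qquad e=v+T_4q .$$
The NI property of the plant makes this constraint convex.

**Lemma 5.** There are stable strictly proper $\Psi,\Xi$ such that, with $\Lambda=1+2\Gamma T_4$,
$$\sigma_T(v,q)=\int_0^T\big(\Gamma v^2+v\,\Lambda q-|\Psi q|^2\big)dt-|(\Xi q)(T)|^2, \tag{19}$$
where the vector norms are Euclidean. In particular, $\sigma_T$ is concave in $q$. It is a bounded quadratic form on $L_2\times L_2$, uniformly in $T$.

*Proof.* Expanding the product gives the terms that contain $v$. The remainder is $\sigma_T(0,q)$, which equals $\int_0^Te\dot u\,dt$ in the undisturbed loop. By (1), this is $-W(x(T),u(T))-\int_0^T\dot x^TM\dot x\,dt$. Both $W$ and $\dot x^TM\dot x$ are nonnegative quadratic forms in the closed-loop state $(x,u)$. ∎

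**Theorem 3.** Consider the Youla form (18), with channels satisfying Assumption 1. Suppose $Q$ achieves the levels $(\gamma_i)$, has finite $L_2$ gain, and satisfies $\sigma_T(v,Q(v))\ge0$ for all $v\in L_2$ and $T\ge0$. Then for every $\varepsilon>0$ there is a HIGS network $\mathcal N$ that achieves $(\gamma_i+\varepsilon)$ and for which the controller
$$\dot u=\Gamma e+q,\qquad e=y+Du,\qquad q=\mathcal N(e-T_4q) \tag{20}$$
satisfies (2) for every locally square-integrable input $y$.

*Proof.* Add a trivial channel with $p=r=2$, so that the estimates of Section IV also hold in $L_2$. We follow $\sigma_T$ through that construction.

***Step 1: amplitudes.*** Since $\sigma_T$ is quadratic, $\sigma_T(x',\theta Q(x'/\theta))\ge0$. By Lemma 4(b) and Lemma 5, we may decrease $\delta$ so that
$$\sigma_T(x,\widetilde Q(x))\ge-\ell^{-1}\|x\|_2^2\qquad(x\in\mathcal S,\ T\le\Theta). \tag{21}$$

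***Step 2: windows.*** Fix $T$. By causality, we may assume that $v$ vanishes after $T$. For $s\le T$ put $T_s=\min(T,s+\Theta)$. Shifting (21) by $s$ gives
$$\int_s^{T_s}\big(\Gamma(v^s)^2+v^s\Lambda q^s\big)dt\ \ge\ \int_s^{T_s}|\Psi q^s|^2dt+|(\Xi q^s)(T_s)|^2-\ell^{-1}\|v^s\|_2^2 .$$
Integrate over $s\le T$ and divide by $\Theta$. By (16), (17) and the Cauchy–Schwarz inequality, replacing $v^s$ with $\chi_s\tilde v$ costs $O(1/\ell)\|v\|_2^2$. Apply Jensen's inequality on the right, keeping the terminal terms only for $s\ge T-\Theta$. Since $\Theta^{-1}\int\chi^2\le1$, we obtain
$$\int_0^T\big(\Gamma\tilde v^2+\tilde v\operatorname{Av}(\Lambda q^s)\big)dt\ \ge\ \int_0^T|\operatorname{Av}(\Psi q^s)|^2dt+|\operatorname{Av}(\Xi q^s)(T)|^2-O(1/\ell)\|v\|_2^2 .$$
Now (15), with $r=2$ and $r=\infty$, gives
$$\sigma_T(Lv,\hat q)\ge-O(1/\ell)\|v\|_2^2, \tag{22}$$
uniformly in $T$.

***Step 3: the filter.*** We compare $\sigma_T(v,L\hat q)$ with (22), term by term in (19). First, $\|Lv\|_2\le\|v\|_2$. Next, for $\Omega>0$,
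$$|\operatorname{Im}L_0(j\Omega)|\le\frac1J\sum_{k=1}^J\min\Big\{\frac{\Omega}{2^{J+k}},\frac{2^{J+k}}{\Omega}\Big\}\le\frac4J .$$
Since $|L_0(j\Omega)|\le1$, we have $|\operatorname{Im}L(j\Omega)|\le12/J$. Parseval's identity, applied to signals truncated at $T$, gives
$$\Big|\int_0^T\big(v\cdot L\Lambda\hat q-Lv\cdot\Lambda\hat q\big)dt\Big|\le\frac{24}J\|v\|_2\|\Lambda\hat q\|_2 .$$
Finally, as in (12), the gains of $\Psi(1-L):L_2\to L_2$ and $\Xi(1-L):L_2\to L_\infty$ tend to zero as $J\to\infty$.

By (17), $\|\hat q\|_2\le(c_Q+2)\|v\|_2$ once $\ell$ is large. Given $\varepsilon_2>0$, choose $J$, then $\ell$, and then the accuracy in Corollary 1. We obtain a network $\mathcal N_0$ that achieves $(\gamma_i+\varepsilon/2)$ and satisfies
$$\sigma_T(v,\mathcal N_0(v))\ge-\varepsilon_2\|v\|_{2,[0,T]}^2\qquad\text{for all }T .$$

***Step 4: the exact inequality.*** Set $\mathcal N=(1-\varepsilon_1)\mathcal N_0$, where $0<\varepsilon_1<1$ and $\varepsilon_1\|T_{1i}\|_{L_{p_i}\to L_{r_i}}\le\varepsilon/2$ for all $i$. Then $\mathcal N$ achieves $(\gamma_i+\varepsilon)$. By concavity,
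$$\sigma_T(v,\mathcal N(v))\ge(\varepsilon_1\Gamma-\varepsilon_2)\|v\|_{2,[0,T]}^2 .$$
This is nonnegative if we take $\varepsilon_2\le\varepsilon_1\Gamma$.

For a given $y$, the Lipschitz estimate (9) and Picard iteration show that (20) has a unique solution. Applying the last inequality to $v=e-T_4q$ proves (2). ∎

**Remark 1.** The finite $L_2$ gain of $Q$ follows from (19) whenever the map $e\mapsto\dot u$ is input strictly passive with finite gain. The hypothesis is nevertheless a restriction. For a linear controller, it forces the DC gain $-1/D$ of the IRC.

## VI. A LIMITATION WITH TWO SENSORS

With several sensors, linearity on real exponentials is no longer automatic. In this section, we show that it costs performance. For a finite list of numbers, let $\operatorname{mid}$ denote the mean of the largest and the smallest.

**Theorem 4.** Consider the plant
$$\dot x=-x+w\in\mathbb R^3,\qquad y=(x_1-x_3,\ x_2-x_3),\qquad z_k=x_k-x_3-u\quad(k=1,2,3),$$
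with $v=y$, $q=u$, $p=r=\infty$, and maximum norms on $w$ and $z$.

(a) A static Lipschitz controller achieves the level $1$.

(b) Let the controller be any finite interconnection, feedback loops included, of LTI blocks and HIGS with positive integrator frequencies. Suppose the origin is the only equilibrium for $w=0$. Then some constant $w$ with $|w|=1$ has an equilibrium with $|z|\ge4/3$.

(c) The best level achieved by a HIGS network is $4/3$, and a linear gain attains it.

*Proof.* For (a), take $u=\operatorname{mid}(y_1,y_2,0)$. Then $|z|=\frac12(\max_kx_k-\min_kx_k)\le\|w\|_\infty$.

For (b), replace each HIGS by its gain value. The equilibrium equations become a square linear system in the LTI states and the HIGS outputs. Every solution is an equilibrium of the hybrid loop, because a constant input keeps a HIGS on its gain line. By hypothesis the system is nonsingular, so its solution is linear in $w$.

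At this equilibrium $x=w$, and hence $z_k=w_k-b^Tw$ for some $b\in\mathbb R^3$. For $w=(1,1,1)$ we have $y=0$, so the solution has the controller at rest. This gives $b_1+b_2+b_3=1$. Choose $k$ with $b_k\le1/3$. Then
$$\max_{|w|=1}|z_k|=|1-b_k|+\sum_{j\ne k}|b_j|\ge2(1-b_k)\ge\tfrac43 .$$

For (c), Lemma 2(b) shows that the response of a network to a constant $w$ converges to this equilibrium. Its level is therefore at least $4/3$. The gain $u=(y_1+y_2)/3$ attains this value. ∎

## VII. EXAMPLE

We give a single-sensor NI problem in which Theorem 3 yields a strict improvement over all LTI control. The regulated outputs are chosen so that both bounds can be computed by hand.

Take a mass-spring-damper with an output disturbance:
$$G(s)=\frac1{s^2+s+1},\qquad y=Gu+w .$$
With $\Gamma=1$ and $D=-2$, the form (18) gives
$$u=R(w+q),\qquad v=sRw,\qquad R(s)=\frac{s^2+s+1}{(s+1)^3}.$$

For $k=1,2,3$, let $a_k=400^k$ and $h_k(s)=a_ks/(s+a_k)^2$. The impulse response of $h_k$ is $a_k(1-a_kt)\exp(-a_kt)$, with $L_1$ norm $c_1=2\exp(-1)$. Put
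$$H_1=0,\qquad H_2=h_1+h_2,\qquad H_3=h_1+h_3,\qquad H_4=h_2+h_3 .$$
The force is required to stay close to four reference models:
$$z_j=(R+\eta H_j)w-u=\eta H_jw-Rq,\qquad j=1,\dots,4,$$
where $\eta>0$ is small. Performance is the peak-to-peak gain from $w$ to $\max_j|z_j|$.

***Linear controllers.*** Any stabilizing LTI controller gives $u=(R+\eta U)w$ with $U$ stable. A feedthrough in $U$ only increases the gain, so we may omit it. We have $H_2+H_3-H_1-H_4=2h_1$, with similar identities for $h_2$ and $h_3$. The impulse responses therefore satisfy
$$\sum_{j=1}^4|H_j(t)-U(t)|\ge2\max_k|h_k(t)| .$$
The three intervals $1/20<a_kt<20$ are disjoint, and the integral of $|h_k|$ over the $k$th exceeds $0.688$. Hence the gain is at least
$$\tfrac12\cdot3\cdot0.688\,\eta>1.4\,c_1\eta .$$

***HIGS-based controllers.*** The filters $H_j/(sR)$ are stable and strictly proper. Define
$$\zeta_j=\frac{H_j}{sR}\,v,\qquad\zeta=\operatorname{mid}(\zeta_1,\dots,\zeta_4),\qquad Q(v)=\eta R^{-1}\zeta=\eta\big(\dot\zeta+(2-G)\zeta\big).$$
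Since $|\dot\zeta|\le\max_j|\dot\zeta_j|$, the $L_2$ and $L_\infty$ gains of $Q$ are $O(\eta)$. By (19), $\sigma_T(v,Q(v))\ge0$ when $\eta$ is small.

For $n=0$ we have $\zeta_j=H_jw$ and $z_j=\eta(\zeta_j-\zeta)$. Any two of the $H_j$ differ by a sum or difference of two of the $h_k$. Hence $|z_j|\le c_1\eta\|w\|_\infty$. Also, $\zeta$ is a Lipschitz function of $v$, so $Q$ achieves the level $c_1\eta$.

By Theorem 3, there are HIGS-based controllers of the form (20) that satisfy the NI inequality (2) and have gain at most $c_1\eta+\varepsilon$, for any $\varepsilon>0$. Every stabilizing LTI controller, whether NI or not, has gain above $1.4\,c_1\eta$.

## VIII. CONCLUSION

For a linear plant with one sensor, under Assumption 1 and Definition 2, networks of linear filters and HIGS-based IRCs approach the induced-norm performance of arbitrary causal controllers. In the setting of Theorem 3, they do so while preserving the NI dissipation inequality. With two sensors they can fall short, because their equilibria depend linearly on constant inputs.

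The results concern a fixed plant and do not address optimal performance over a family of plants. It also remains open how many elements, and how much bandwidth, a given accuracy requires.

## REFERENCES

[1] K. Shi and I. R. Petersen, "Hybrid integrator-gain system based integral resonant controllers for negative imaginary systems," arXiv:2403.15140, 2024.

[2] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] S. S. Aphale, A. J. Fleming, and S. O. R. Moheimani, "Integral resonant control of collocated smart structures," *Smart Mater. Struct.*, vol. 16, 2007.

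[5] D. A. Deenen, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," in *Proc. American Control Conf.*, 2017.

[6] S. J. A. M. van den Eijnden, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator-gain systems: A remedy for overshoot limitations in linear control?" *IEEE Control Syst. Lett.*, vol. 4, 2020.

[7] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," arXiv:2310.15828, 2023.

[8] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

[9] P. P. Khargonekar and K. R. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

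[10] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[11] M. A. Dahleh and J. S. Shamma, "Rejection of persistent bounded disturbances: Nonlinear controllers," *Syst. Control Lett.*, vol. 18, 1992.

[12] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[13] F. Blanchini and M. Sznaier, "Persistent disturbance rejection via static-state feedback," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[14] J. S. Shamma and K.-Y. Tu, "Set-valued observers and optimal disturbance rejection," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[15] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

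[16] T. J. Ransford, "A short elementary proof of the Bishop–Stone–Weierstrass theorem," *Math. Proc. Cambridge Philos. Soc.*, vol. 96, 1984.

[17] S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*. Prentice Hall, 1991.

[18] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, vol. 6, 1961.
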